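# Optimal average robustness for any classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data come from a generative model with a Gaussian latent space, isoperimetry limits the robustness of every classifier. The limit is attained for two classes, which suggests that linear boundaries in the latent space are best in general. We settle the question for the expected robustness, when the number $K$ of equiprobable classes is large. The natural candidate, the regular simplex, is not optimal: the best classifier exceeds it by a factor $1+\Theta(\log^{-3}K)$. This gain requires treating classes unequally. If the expected robustness of each class is aggregated by a power mean of order $\beta$, the simplex is exactly optimal below the threshold $\beta=1-(1+o(1))/(2\log K)$, and it is not optimal above. The upper bounds hold in every dimension and for arbitrary decision regions.

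## 1 Introduction

Small perturbations of the input can change the prediction of an accurate classifier [1]. Fawzi, Fawzi and Fawzi [2] showed that part of this vulnerability is imposed by the data. If images are a smooth function of a Gaussian vector, the robustness of every classifier is bounded. They proposed the bound as a baseline for measuring progress, and argued from its equality case that classifiers should be linear in the latent space.

Their proof compares each class separately with a half-space. Three or more half-spaces cannot partition the space, so the argument identifies neither the best robustness nor the best classifier. The obvious candidate predicts the largest of $K$ latent coordinates. We call it the *simplex classifier*. Our contributions, for large $K$, are the following.

- We show that the simplex classifier does not maximize the expected robustness among classifiers with equiprobable classes.
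- We determine the order of its relative suboptimality, which is $\log^{-3}K$. This gives a nearly exact form of the expectation bound in [2, Theorem 4].
- We prove that the simplex is exactly optimal once the objective slightly penalizes differences between classes, and we locate the threshold with its sharp constant.

## 2 Related work

The closest geometric result is the Gaussian multi-bubble theorem of Milman and Neeman [3]: simplicial partitions minimize perimeter for prescribed masses. The order of the minimum was found earlier in [4], and the theorem has since been extended to curvature lower bounds [5]. It was applied to generative models in [6], and concentration for several sets is studied in [7]. Perimeter describes robustness only at infinitesimal radii. The expectation involves all radii, and turns out to have different optimizers. Limits to the optimality of simplices are also known for noise stability [8, 9], which is a different functional. Differences in robustness between classes are studied in [10].

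Several ideas in the proofs are borrowed. The extremal argument of Appendix B adapts the maximum principle and the constant-speed interface variations of [3]. It implements them by thresholding a heat flow, as in [11, 12]. Our use of sup-convolutions follows [13]. The counterexample imitates the Plateau borders of a wet foam [14].

## 3 Definitions and notations

Let $\gamma$ be the standard Gaussian measure, and let $\varphi,\Phi$ be the one-dimensional density and distribution function. A generator $g:\mathbb R^d\to\mathbb R^m$ and a classifier $f$ induce a measurable partition $B_1,\dots,B_K$ of $\mathbb R^d$. We call it **balanced** if $\gamma(B_i)=1/K$ for all $i$. For $z\in B_i$, the **latent robustness** is
$$r(z)=\operatorname{dist}(z,\mathbb R^d\setminus B_i).$$
Points in different classes satisfy $|z-z'|\ge r(z)+r(z')$. With $Z\sim\gamma$, set
$$M_\beta=\Big(\frac1K\sum_{i=1}^K \mathbb E[r(Z)\mid Z\in B_i]^\beta\Big)^{1/\beta}.$$
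Thus $M_1=\mathbb E\,r$, the limit $M_0$ is a geometric mean, and $M_{-\infty}$ is the expected robustness of the worst class.

For $d\ge K$, the simplex classifier is $\arg\max_{i\le K}z_i$. For every $\beta$, its value of $M_\beta$ is
$$r_K=\frac{\mathbb E[Z_{(1)}-Z_{(2)}]}{\sqrt2}=\frac{1+o(1)}{2\sqrt{\log K}},$$
where $Z_{(1)}\ge Z_{(2)}\ge\cdots$ are the first $K$ coordinates in decreasing order.

## 4 Analysis of the average robustness

### 4.1 The optimal expected robustness

**Theorem 1.** *There are absolute constants $c,C,K_0>0$ such that the following holds for $K\ge K_0$. In any dimension, every balanced partition satisfies*
$$\mathbb E\,r\le r_K\Big(1+\frac{C}{\log^3K}\Big).$$
*If $d\ge K$, some balanced partition satisfies*
$$\mathbb E\,r\ge r_K\Big(1+\frac{c}{\log^3K}\Big).$$

The proofs of both theorems are in the appendix.

**Remark 1. How to beat the simplex.** Use a simplex with only $(1-\theta)K$ cells, and place the remaining classes where three cells meet. Having fewer cells gives a relative gain of about $\theta/(2\log K)$. Occupying the junctions costs only $O(\theta^{3/2})$. The choice $\theta\asymp\log^{-2}K$ gives the lower bound, and the upper bound shows that no other construction improves its order.

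### 4.2 Exact optimality of the simplex

**Theorem 2.** *Let $0<\delta<1$ and $K\ge K_0(\delta)$.*

1. *If $\beta\le1-\frac{1+\delta}{2\log K}$, every balanced partition in any dimension satisfies $M_\beta\le r_K$.*
2. *If $\beta\ge1-\frac{1-\delta}{2\log K}$ and $d\ge K$, some balanced partition satisfies $M_\beta>r_K$.*

**Remark 2. Interpretation.** Part 1 has no error term. For large $K$, the simplex maximizes the expected robustness of the worst class, as well as the geometric mean over classes. A classifier that beats it on average must therefore make some class less robust.

### 4.3 Image space and approximate generators

Let $r_{\rm unc}(x)$ be the distance from an image $x$ to the images with a different label.

**Corollary.** *Suppose that $\|g(z)-g(z')\|\le\omega(|z-z'|)$, with $\omega$ continuous, increasing and concave. Suppose that the data distribution is within $1$-Wasserstein distance $\Delta$ of the law of $g(Z)$. If $K\ge K_0$ and $f$ induces a balanced partition, then*
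$$\mathbb E\,r_{\rm unc}\le\omega\big(r_K(1+C\log^{-3}K)\big)+\Delta .$$

Indeed, $r_{\rm unc}$ is $1$-Lipschitz and $r_{\rm unc}(g(z))\le\omega(r(z))$, so Jensen's inequality applies.

## 5 Numerical evaluation

The table compares $r_K$ with the two bounds of [2, Theorem 4], for $\omega(t)=t$. It is illustrative only, since our threshold $K_0$ is not explicit.

| $K$ | Closed-form bound in [2] | Isoperimetric bound in [2] | $r_K$ |
|---|---|---|---|
| 10 | 1.57 | 0.473 | 0.380 |
| 100 | 1.34 | 0.339 | 0.254 |
| 1000 | 1.20 | 0.277 | 0.203 |

The ratio of the last two columns tends to $\sqrt2$.

## 6 Discussion

With many classes, the simplex is the correct baseline for average robustness. It is exact for objectives that protect every class, while the plain average permits a small gain from sacrificing a few classes. Our results do not cover small values of $K$. They also leave open the constant in Theorem 1 and the shape of an exact maximizer of $\mathbb E\,r$.

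## A Proofs

Throughout this appendix $K$ is large, and
$$a=\sqrt{2\log K},\qquad \varepsilon=a^{-2},\qquad \xi^2=s(s+a),\qquad \operatorname{Ent}(y)=y\log y-y+1 .$$

### A.1 Useful results

Define $F(s,0)=0$ and
$$F(s,y)=K\int\Phi(x)^{K/y-1}\varphi(x+s)\,dx\qquad(s\ge0,\ 0<y\le K).$$
Then $F_0(s):=F(s,1)=\mathbb P(Z_{(1)}-Z_{(2)}>s)$, so $\int_0^\infty F_0=\sqrt2\,r_K$. Define $F_1$, $p$ and $\bar p$ by
$$F_1=\partial_yF(\cdot,1)=(1+p)F_0,\qquad \int_0^\infty F_1=(1+\bar p)\int_0^\infty F_0 .$$

We need one geometric lemma, which is proved in Appendix B.

**Lemma 1.** *Let $p_1,\dots,p_K\in\mathbb R^k$ be distinct, and let $A_i\subset\mathbb R^d$ be closed sets with $\operatorname{dist}(A_i,A_j)\ge|p_i-p_j|$. For every measurable partition $(Q_i)$ of $\mathbb R^k$, some $i$ satisfies $\gamma(A_i)\le\gamma(Q_i+p_i)$.*

**Lemma 2.** *If $\sigma_i>0$, $\operatorname{dist}(A_i,A_j)^2\ge\sigma_i^2+\sigma_j^2$ and $K\gamma(A_i)=F(\sigma_i,y_i)$, then $\sum_iy_i\le K$.*

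*Proof.* Discard the null sets, and suppose that $\sum y_i>K$. Rescale the $y_i$ to numbers $y_i'<y_i$ with sum $K$. Take $p_i=\sigma_ie_i$, and let $Q_i$ be the region where $\Phi(x_i)^{1/y_i'}$ is largest. Integrating over the other coordinates gives $K\gamma(Q_i+p_i)=F(\sigma_i,y_i')<K\gamma(A_i)$ for all $i$. This contradicts Lemma 1. ∎

**Lemma 3.**

1. *$F$ is convex in $y$, and $F/y\le1$ is nondecreasing in $y$. Also $0\le-\partial_s\log F\le s+\sqrt{2\log(K/y)}$.*
2. *The function $p$ is nondecreasing, and $0\le p\le3\varepsilon\xi^2$. Both $-(\log F_0)'$ and $-(\log F_1)'$ lie in $[(s+a)/5,\ s+a]$. Also $|F_0''|\le(s+a)^2$.*
3. *If $p(y-1)\le1/2$, then*
$$F\le\frac{yF_0}{1-p(y-1)}\le F_0+F_1(y-1)+2pF_1(y-1)^2.$$
4. *For bounded $x=as$ and bounded $y$, uniformly, $y\,\partial_y^2F\le(1+o(1))\,\varepsilon xe^{-x}$. Moreover $a\int F_0\to1$ and $\bar p/\varepsilon\to1$.*

*Proof.* Let $H=-\log\Phi$, $k=\varphi/\Phi$ and $\zeta=H/k$. Let $E$ be a standard exponential variable. Then $M=H^{-1}(yE/K)$ has distribution function $\Phi^{K/y}$. Put $G=e^{-sM-s^2/2}$. A change of variables and differentiation give
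$$F=y\,\mathbb EG,\qquad \partial_yF=\mathbb E[EG]=\mathbb E[(1+s\zeta(M))G],\qquad y\,\partial_y^2F=s\,\mathbb E[E\zeta(M)G].\tag{1}$$
Write $\mathbb E_s$ for expectation under the law tilted by $G$. Integration by parts gives
$$\lambda:=-\partial_s\log F=s+\mathbb E_sM=(K/y-1)\,\mathbb E_sk(M).\tag{2}$$
Since $\mathbb E_sM\le\mathbb EM\le\sqrt{2\log(K/y)}$, part 1 follows.

Now take $M$ with $y=1$, and let $\tau=KH(M)$. The function $H^{-1}$ is convex, so under $\mathbb E_s$ the variable $\tau$ has a log-concave density on $(0,\infty)$. Its mean is $1+p$. Such a variable is dominated in convex order by the exponential variable with the same mean [15]. As $F/F_0=\mathbb E_se^{(1-1/y)\tau}$, this proves part 3.

Mills' bounds give $\zeta(x)\le1/x$ for $x>0$, $\zeta(x)\sim1/x$ as $x\to\infty$, and $\zeta(x)\le C(1+x_-)$ everywhere. Splitting at $x=a/2$ yields $\zeta\le2/a+CK^{1/4}k$. By (1) and (2),
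$$p=s\,\mathbb E_s\zeta\le2s/a+CK^{-3/4}\xi^2\le3\varepsilon\xi^2.$$
The Brascamp–Lieb variance inequality gives $\operatorname{Var}_sM\le1$, so $0\le\lambda'\le1$ and $\lambda\ge\mathbb EM\ge a/2$. Since $k(x)\ge-x$, equation (2) also gives $\lambda\ge s/2$. Finally,
$$(\log(1+p))'=\operatorname{Cov}_s(\tau,-M)/\mathbb E_s\tau\in[0,1].$$
These facts prove part 2.

For part 4, on $\{M\ge a/2\}$ we have $a\zeta(M)G\le(a/M)e^{-xM/a}\le2$. The complementary event contributes $o(1)$, by Cauchy–Schwarz. Now $M$ decreases with $y$, and $M/a\to1$ in probability for fixed $y$. Thus (1) gives the stated bound, together with $F_0\to e^{-x}$ and $p/\varepsilon\to x$. Part 2 justifies integrating these limits. ∎

In particular, for bounded $as$ and $y$,
$$|F(s,y)-yF_0(s)|\le C\varepsilon as.\tag{3}$$

### A.2 Proof of the lower bounds in Theorems 1 and 2

Let $K'=(1-\theta)K$ be an integer, with $\theta$ small. Start from the simplex partition with $K'$ classes, and put $J_b=\{Z_{(1)}-Z_{(3)}<b\}$. Conditioning on $Z_{(3)}$ gives
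$$\gamma(J_b)=\mathbb E\Big(1-\frac{\Phi(-Z_{(3)}-b)}{\Phi(-Z_{(3)})}\Big)^2\asymp(ab)^2\qquad(ab\le1),$$
because the normal hazard rate at $x$ lies between $x_+$ and $x_++1$.

Choose $b\asymp\sqrt\theta/a$ so that $\gamma(J_b)=\theta$. Remove $J_b$ from the old classes and divide it into $K-K'$ new classes of equal mass. By symmetry, the resulting partition is balanced.

Suppose that the robustness of a point $z$ in an old class $i$ decreases. Then $|z-x|<r(z)$ for some $x\in J_b$ in that class. For suitable $j,l$, the function $L(x)=2x_i-x_j-x_l$ satisfies $L(x)<2b$. Since $L(z)\ge\sqrt8\,r(z)$ and $|\nabla L|=\sqrt6$, we obtain $L(z)<15b$. Hence $z\in J_{15b}$, and the total loss of robustness is at most $15b\,\gamma(J_{15b})\le C\theta^{3/2}r_K$.

With $y=K/K'$, convexity gives $F/y\ge F_0(1+p\theta)$, and so $r_{K'}\ge r_K(1+\bar p\theta)$. Counting only the old classes, for $0<\beta\le1$ we get
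$$(M_\beta/r_K)^\beta\ge(1-\theta)^{1-\beta}\big(1+\bar p\theta-C\theta^{3/2}\big)^\beta .$$
For Theorem 1, take $\beta=1$ and let $\theta$ be a small multiple of $\varepsilon^2$. For Theorem 2, take $\beta=1-(1-\delta)\varepsilon$ and $\theta=1/K$. Larger values of $\beta$ follow by monotonicity of power means. ∎

### A.3 An estimate for one class

Fix a balanced partition, and write $\langle\cdot\rangle$ for the average over its classes. For class $i$, with the index suppressed, define
$$v(s)=\gamma\{z\in B_i:\sqrt2\,r(z)\ge s\},\qquad Kv(s)=F(s,y(s)),\qquad \rho=\frac{\int Kv}{\int F_0}.$$
Thus $\rho$ is the expected robustness of the class divided by $r_K$. Since $Kv\le1$, Lemma 3 gives
$$Kv\le y\le1/F_0\le e^{\xi^2}.\tag{4}$$

The key step is to use different radii for different classes. Let $y^*(s)$ be the supremum, over $s'>s/2$, of the number $w$ defined by
$$F(\sigma,w)=Kv(s'),\qquad \sigma^2=2ss'-s^2 .$$
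For any choices $s_i',s_j'$, we have $(s_i'+s_j')^2/2\ge\sigma_i^2+\sigma_j^2$. Lemma 2 therefore gives
$$\langle y^*(s)\rangle\le1.\tag{5}$$

Fix a large absolute constant $Y$. Along a level curve of $F$ with $y\le Y$, Lemma 3 gives $dy/ds\le2Y(s+a)$. Since $0\le s'-\sigma\le(s-s')^2/s'$, it follows that
$$y^*(s)\ge\min(y(s'),Y)-2Y(s'+a)(s-s')^2/s'.\tag{6}$$

Introduce a coordinate $t$ by $dt=(1+\xi)\,ds/s$. If $|t-t'|\le1/2$, then $s'>s/2$ and the last term of (6) is at most $C_0Y(t-t')^2$, where $C_0\ge4$ is absolute. For larger $|t-t'|$, the inequality with this cost is trivial. Define
$$h(t)=\sup_{t'}\big[\min(y(t'),Y)-2C_0Y(t-t')^2\big],\qquad e=\frac{h_t^2}{16C_0Y}.$$
The function $h$ is Lipschitz in $t$, and $\min(y,Y)\le h\le Y$. At a point of differentiability, a maximizing $t'$ satisfies $h_t=4C_0Y(t'-t)$. Hence
$$y^*\ge h+e\quad\text{almost everywhere.}\tag{7}$$

Let $\mu$ be the probability measure with density $F_1/\int F_1$. Put $\bar h=\int h\,d\mu$ and $\mathcal E=\int e\,d\mu$.

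**Lemma 4.** *We have $\int(h-\bar h)^2d\mu\le C\mathcal E$. For fixed $\delta\in(0,1)$ and large $K$, there is a function $R\ge0$ with*
$$Kv\le F_0+F_1(h-1)+R,\qquad \frac{\int R}{\int F_1}\le(1+\delta)\,\varepsilon\operatorname{Ent}(\bar h)+\frac{\mathcal E}4 .\tag{8}$$

*Proof.* **A Hardy inequality.** Put $s_0=1/a$. Every bounded, locally Lipschitz $u$ with $u(s_0)=0$ satisfies
$$\int(1+\xi^2)u^2\,d\mu\le C\int u_t^2\,d\mu,\tag{9}$$
with $C$ absolute. On $\{\xi^2\le10\}$ the density of $\mu$ is comparable to $a$, so the classical Hardy and Poincaré inequalities apply. For the remaining range, integrating $(sF_1u^2)'$ gives
$$\int_{s_0}^\infty(\xi^2/5-1)u^2d\mu\le2\int_{s_0}^\infty(1+\xi)|uu_t|\,d\mu .$$
Cauchy–Schwarz completes the proof of (9). Taking $u=h-h(s_0)$ gives the first assertion, and also $(h(s_0)-\bar h)^2\le C\mathcal E$.

**The convexity error.** Let $c(s)=\min(Y,1+1/(2p(s)))$. We bound the excess of $F(s,\min(h,c))$ over $F_0+F_1(h-1)$. By Lemma 3, it is at most $(1+o(1))\varepsilon xe^{-x}\operatorname{Ent}(h)$ when $x=as\le A$. It is at most $6\varepsilon\xi^2F_1(h-1)^2$ everywhere.

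The function $\operatorname{Ent}(y)/(y-1)^2$ is continuous and positive on $[0,Y]$. Consequently,
$$\operatorname{Ent}(h)\le(1+\delta/4)\operatorname{Ent}(\bar h)+C_\delta(h-\bar h)^2.$$
Choose $A$ large and use (9). The integral of the excess, divided by $\int F_1$, is then at most $(1+\delta/2)\varepsilon\operatorname{Ent}(\bar h)+C_\delta\varepsilon\mathcal E$.

**The tail.** Let $s_1$ be the first point where $y\ge c$, if there is one. The function $y$ is left-continuous and has only downward jumps, so $y(s_1)=c(s_1)$. Before $s_1$ we have $y\le\min(h,c)$. It remains to bound $T=\int_{s_1}^\infty Kv\,/\int F_1$.

By Gaussian isoperimetry, $\Phi^{-1}(v(s))+s/\sqrt2$ is nonincreasing. Together with $v(0)=1/K$ and Lemma 3, this gives
$$\int_{s_1}^\infty Kv\le\frac{CKv(s_1)}{s_1+a}\le CY\int_{s_1}^\infty F_0,\qquad\text{so}\qquad T\le\frac{CY\mu([s_1,\infty))}{1+p(s_1)} .$$
Applying (9) to $h(\min(s,s_1))-h(s_0)$ gives
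$$(h(s_1)-h(s_0))^2\int_{s_1}^\infty\xi^2d\mu\le CY\mathcal E .\tag{10}$$
The constants in these two displays do not depend on $Y$.

Suppose that $c(s_1)=Y$. Then (4) gives $\xi(s_1)^2\ge\log Y$ and $h(s_0)\le6$. Hence $T\le C\mathcal E/\log Y$, and we fix $Y$ so that this is at most $\mathcal E/8$.

Otherwise $h(s_1)-1\ge1/(2p(s_1))$ and $\xi(s_1)^2\ge1/(6Y\varepsilon)$. By (10),
$$T\le C\varepsilon(h(s_1)-1)^2\int_{s_1}^\infty\xi^2d\mu\le C\varepsilon\mathcal E+o(\varepsilon)\operatorname{Ent}(\bar h).$$
Adding the convexity error and the tail proves (8). ∎

### A.4 Proof of the upper bound in Theorem 2

After renaming $\delta$, it suffices to treat $\beta=1-(1+2\delta)\varepsilon$. By (8),
$$\rho\le\tilde\rho:=1+(1+\bar p)\big[\bar h-1+(1+\delta)\varepsilon\operatorname{Ent}(\bar h)+\mathcal E/4\big].$$
We claim that
$$\rho^\beta-1\le\beta(1+\bar p)(\bar h-1+\mathcal E).\tag{11}$$
If $\mathcal E\ge4\varepsilon\operatorname{Ent}(\bar h)$, this follows from $\tilde\rho^\beta-1\le\beta(\tilde\rho-1)$.

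Otherwise $\tilde\rho-1=(1+O(\varepsilon))(\bar h-1)$, so $\operatorname{Ent}(\tilde\rho)=(1+o(1))\operatorname{Ent}(\bar h)$. Comparing second derivatives on $(0,2Y]$ gives
$$\tilde\rho^\beta\le1+\beta(\tilde\rho-1)-\beta(1-\beta)(2Y)^{\beta-1}\operatorname{Ent}(\tilde\rho),$$
which again implies (11).

By (5) and (7), $\langle\bar h+\mathcal E\rangle\le1$. Averaging (11) gives $\langle\rho^\beta\rangle\le1$. ∎

### A.5 Proof of the upper bound in Theorem 1

We must show that little mass can be hidden between the robust classes. We use two standard transport facts.

- If finite measures satisfy $\nu(S)\le\nu'(\{\operatorname{dist}(\cdot,S)\le b\})$ for all compact $S$, then $\nu$ can be coupled to a submeasure of $\nu'$ with displacement at most $b$ [16].
- If both marginals of such a coupling are at most $\gamma$, the coupling can be chosen so that all its linear interpolants are at most $\gamma$.

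For $W_q$-optimal couplings, the density bound in the second fact follows from displacement convexity relative to a log-concave measure [17, §9.4]. A weak limit as $q\to\infty$ also has the required displacement bound.

**Lemma 5.** *Fix $\eta>0$ and any collection of classes. Write $A_j(l)=\{z\in B_j:r(z)\ge l\eta\}$. There are closed sets $A_j'\subset A_j(29)$, at mutual distances at least $60\eta$, such that*
$$\sum_j\gamma(B_j\setminus A_j(1))\ge\sum_j\gamma(A_j(29)\setminus A_j').$$

*Proof.* Measure lengths in units of $\eta$. By compactness, choose such a separated family of maximal total mass. We may assume that $A_j(31)\subset A_j'$, since adding these sets preserves separation.

Put $U_j=A_j(29)\setminus A_j'$. We can add a compact $S\subset U_j$ to $A_j'$ if we delete all points of the other sets within distance $60$ of $S$. By maximality, the deleted mass is at least $\gamma(S)$. Thus $\gamma|_{U_j}$ can be transported into $\bigcup_{i\ne j}A_i'$ with displacement at most $60$. Split this transport into parts $\pi_{ji}$ by destination, and choose each part to have interpolants at most $\gamma$.

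Fix a pair $\{i,j\}$. Parametrize the segments of both $\pi_{ji}$ and $\pi_{ij}$ by $t\in[0,1]$, from class $j$ to class $i$. Along each segment, the $1$-Lipschitz function $u=r(1_{B_i}-1_{B_j})$ goes from at most $-29$ to at least $29$. The point $z$ at time $t$ therefore satisfies
$$u(z)+29\le60t\le u(z)+31.\tag{12}$$
Each segment spends time at least $1/30$ in
$$S_{ij}=\{0<|u|<1\}\cap\{\operatorname{dist}(\cdot,A_i(29))\le32\}\cap\{\operatorname{dist}(\cdot,A_j(29))\le32\}.$$

On a segment of $\pi_{ji}$, we have $60t\le60-\operatorname{dist}(z,A_i')\le\operatorname{dist}(z,A_j')$. On a segment of $\pi_{ij}$, we have $60t\ge\operatorname{dist}(z,A_j')$. So the two transports visit $z$ during essentially disjoint parts of the interval (12), which has length $1/30$. Integrating their densities over time shows that their combined mass is at most $\gamma(S_{ij})$.

Finally, the sets $S_{ij}$ are disjoint. Three points in a ball of radius $32$ cannot be at mutual distances $58$ or more, because $32\sqrt3<58$. Summing over pairs proves the lemma. ∎

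Define the deficit $N(s)=F_0(s)-\sum_jv_j(s)$. Let $\varepsilon\le X\le1$ and $I=[0,X/a]$. The constants below do not depend on $X$. By Lemma 2 and (3), sets of mass at most $1/K$ at mutual distances at least $\sqrt2s$, with $s\in I$, have total mass at most $F_0(s)+CX^2$. In particular, $N\ge-CX^2$ on $I$.

Fix $s$ with $31s\in I$. Call class $j$ *bad* if $1-Kv_j(s)>C_1X$, where $C_1$ is a large constant. Let $b$ be the fraction of bad classes, and put $L=\sum_{\rm bad}(1/K-v_j(s))$.

Apply (5) at $31s$. In (6), use $s'=29s$ for the bad classes and $s'=31s$ for the others. With (3) and (4), this gives
$$\sum_{\rm bad}\big(v_j(29s)-v_j(31s)\big)\le N(31s)+CXb+CX^2.\tag{13}$$

Next apply Lemma 5 to the other classes, with $\eta=s/\sqrt2$. Their sets $A_j'$, together with the sets $A_j(31)$ of the bad classes, are $60\eta$-separated. Their total mass is thus at most $F_0(30s)+CX^2$, and so
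$$1-\sum_jv_j(s)\ge L+\sum_jv_j(29s)-F_0(30s)-\sum_{\rm bad}\big(v_j(29s)-v_j(31s)\big)-CX^2 .$$
The bound on $F_0''$ gives $1-F_0(s)=F_0(29s)-F_0(30s)+O(X^2)$. Insert (13), and absorb $CXb$ using $L\ge C_1Xb$. We obtain
$$\langle(1-Kv(s))^2\rangle\le L+C_1^2X^2\le2\big(N(s)+N(29s)+N(31s)\big)+CX^2.$$

On $I$ we have $Kv\le h\le1+CX$. Put $D=a\int_IN_+\,ds$, and average the last inequality over $s\in I/31$. Since $\mu(I/31)\asymp X$, the first assertion of Lemma 4 gives
$$\langle(\bar h-1)^2\rangle\le C\,\frac{D+\langle\mathcal E\rangle}{X}+CX^2.\tag{14}$$

By (5), (7) and (8), we have $-N\le-F_1\langle e\rangle+\langle R\rangle$. As $e,R\ge0$, it follows that
$$-N\le-\tfrac12N1_I-\tfrac12F_1\langle e\rangle+\langle R\rangle .$$
Integrate, and use (8), (14) and $\operatorname{Ent}(y)\le(y-1)^2$:
$$\frac{\langle\rho\rangle-1}{1+\bar p}\le-\Big(\frac14-\frac{C\varepsilon}X\Big)\big(D+\langle\mathcal E\rangle\big)+CX^3 .$$
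Taking $X$ to be a large constant multiple of $\varepsilon$ gives $\langle\rho\rangle\le1+C\varepsilon^3$. ∎

## B Proof of Lemma 1

Here $K$ is arbitrary, and constants may depend on the configuration. We may assume that $k\ge K$. Write $\delta_{ij}=|p_i-p_j|$ and $e_{ij}=(p_i-p_j)/\delta_{ij}$. A family is *separated* if $\operatorname{dist}(A_i,A_j)\ge\delta_{ij}$ for all $i\ne j$. Let $X$ and $Z$ be standard Gaussian vectors in $\mathbb R^d$ and $\mathbb R^k$.

### B.1 A random deformation

**Lemma 6.** *Let the $p_i$ be affinely independent. Let $(A_i)$ be a separated family of nonempty closed sets that has no separated enlargement of greater mass. For small $t>0$, put $\ell=\log(1/t)$ and $\lambda=(1-t)^{-1/2}$. There are separated families $(A_i(z))$, indexed by $z\in\mathbb R^k$ and empty for $|z|>\ell^2$, such that*
$$\operatorname{dist}(A_i(z),A_j)\ge\delta_{ij}+\sqrt t\,z\cdot e_{ij}-Ct(1+|z|)^3,\tag{15}$$
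$$\mathbb E\,\gamma(\lambda A_i(Z))\ge\gamma(A_i)-o(t).\tag{16}$$

*Proof.* **Step 1: construction.** Put $E_{ij}=\{\operatorname{dist}(\cdot,A_j)\le\operatorname{dist}(\cdot,A_i)\}$ and
$$h_{ij}=\operatorname{dist}(\cdot,E_{ij})-\operatorname{dist}(\cdot,E_{ji})-\delta_{ij}/2 .$$
This function is $1$-Lipschitz and nonnegative on $A_i$, and
$$h_{ij}(x)+h_{ji}(x')\le|x-x'|-\delta_{ij}.\tag{17}$$
The sets $\bigcap_{j\ne i}\{h_{ij}\ge0\}$ form a separated enlargement, so they agree with the $A_i$ up to null sets.

Suppose that $h_{ij}(x)\ge-\delta_{ij}/4$. Let $m_j$ be a nearest point of $E_{ij}$, and put $n_j=(x-m_j)/|x-m_j|$. Then
$$h_{ij}(x+w)\le h_{ij}(x)+n_j\cdot w+C|w|^2.\tag{18}$$

We also use a layer estimate. For a unit vector $n$, $q\in\{2,3\}$ and $|b|\le\ell^3$,
$$\mathbb E\big[(1+|X|)\,1\{|b+n\cdot X|\le C\sqrt t(1+|X|)^q\}\big]\le C'\sqrt t\,(1+|b|)^{q+1}\varphi(b).\tag{19}$$
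To verify it, discard the negligible event $|X|>\ell^4$. On the rest of the layer, $|b+n\cdot X|\le t^{1/3}$, so the density of $n\cdot X$ is at most $2\varphi(b)$. Now condition on the component of $X$ orthogonal to $n$.

Write $u_i(x)=\mathbb P(x+\sqrt tX\in A_i)$ and $b_{ij}=h_{ij}/\sqrt t$. By (18) and (19), for $|b|\le\ell^2$,
$$u_i(x)\ge\Phi(b)\quad\Longrightarrow\quad b_{ij}(x)\ge b-C_1\sqrt t(1+|b|)^3.\tag{20}$$
For $|z|\le\ell^2$, let $A_i(z)$ consist of the points $x$ such that, for every $j\ne i$,
$$u_i(x)\ge\Phi(z\cdot e_{ij})\qquad\text{or}\qquad b_{ij}(x)\ge z\cdot e_{ij}+C_1\sqrt t(1+|z|)^3.$$
Then (15) follows from (17) and (20).

To check separation, take $x\in A_i(z)$ and $x'\in A_j(z)$. If either point satisfies the second alternative for this pair, use (17) and (20). Otherwise $u_i(x)+u_j(x')\ge1$. This is impossible when $|x-x'|<\delta_{ij}$, since $A_i-x$ and $A_j-x'$ are then at positive distance.

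**Step 2: pointwise loss.** Fix $i$ and omit it from $u_i$ and $b_{ij}$. Put $q(x)=\mathbb P(x\in A_i(Z))$. The mean of $u$ under $N(0,(1-t)I)$ is $\gamma(A_i)$. It therefore suffices to show that $\int(u-q)_+d\gamma=o(t)$.

Call $j$ *active* if $b_j\le\ell$. If at most one index is active, then $q\ge u-O(t^2)$: use the first alternative for that index and the second for the others. If $\operatorname{dist}(x,A_i)>\sqrt t\ell$, then $u=O(t^2)$. Let $\Omega_t$ be the remaining set.

For $x\in\Omega_t$ and active $j$, let $y_j\in A_j$ be nearest to $m_j$. Both $|x-m_j|$ and $|m_j-y_j|$ are at most $\delta_{ij}/2+2\sqrt t\ell$, whereas $|x-y_j|\ge\delta_{ij}-\sqrt t\ell$. The parallelogram law gives $y_j=x-\delta_{ij}n_j+O(t^{1/5})$. Since $|y_j-y_l|\ge\delta_{jl}$, distinct active indices satisfy
$$n_j\cdot n_l\le e_{ij}\cdot e_{il}+O(t^{1/5}).\tag{21}$$
Let $W_t\subset\Omega_t$ be the set where some active pair has $n_j\cdot n_l>e_{ij}\cdot e_{il}$.

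Up to layer errors, with $j$ ranging over the active indices,
$$u\le\mathbb P(-n_j\cdot X\le b_j\ \ \forall j),\qquad q\ge\mathbb P(Z\cdot e_{ij}\le b_j\ \ \forall j).$$
By Slepian's inequality [18], such probabilities increase with the correlations. The Gram matrix of the $e_{ij}$ is nonsingular, so changing its entries by $O(t^{1/5})$ changes the probability by $O(t^{1/5})$.

Put $b=\min_jb_j$. Each error event requires the Gaussian vector to have norm at least $b_-$. Hence (19) gives, on $\Omega_t$,
$$(u-q)_+\le\frac{C\sqrt t}{1+b_-}\sum_{j\ \rm active}e^{-|b_j|}+Ct^{1/5}1_{W_t}+O(t^2).\tag{22}$$

**Step 3: integration.** We first show that $\gamma(W_t)\le Ct\ell^2$. For each pair $j,l$, divide the corresponding part of a unit cube into boundedly many pieces on which $x,n_j,n_l$ vary by at most a small constant. The two normals are uniformly transverse, by (21). Fix their values at one point of a piece. By (18), two points of that piece whose difference lies in the span of these values are within $C\sqrt t\ell$ of each other. Fubini's theorem gives the claim. So the second term of (22) integrates to $o(t)$.

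Next, for small $s$,
$$\int_{\{|h_{ij}|\le s\}}e^{-|x|^2/4}dx\le Cs.\tag{23}$$
Indeed, $D=\operatorname{dist}(\cdot,E_{ij})$ satisfies $\Delta(D^2/2)\le d$ in distributions. Test this against $\chi(D)e^{-|x|^2/4}$, where $\chi$ falls linearly from $1$ to $0$ across the layer. The same bound shows that $A_i$ has locally finite perimeter.

By (23), the first term of (22) contributes at most $Ct/M$ on $\{|b|>M\}\cup\{|x|>M\}$. Where $|b|\le M$, we have $u\le1-c_M$ by (20), and $q\ge c_M$ by linear independence of the $e_{ij}$. At such a point, $u>q$ implies $u(1-u)\ge c_M^2$. It remains to prove that
$$\int_{\Omega_t\cap\{|x|\le M\}}u(1-u)\,dx=o(\sqrt t).\tag{24}$$

With $X'$ an independent copy of $X$,
$$2u(1-u)=\mathbb E\,|1_{A_i}(x+\sqrt tX)-1_{A_i}(x+\sqrt tX')|.$$
By the translation estimate for functions of bounded variation, the integral in (24) is at most $C\sqrt t\,\big(|D1_{A_i}|(\Omega_0)+o(1)\big)$, where $\Omega_0=\bigcap_t\Omega_t$. At a point of $\Omega_0$, (18) and (21) give two exterior balls with distinct normals. The upper density of $A_i$ there is less than $1/2$. Perimeter measure is concentrated on points of density $1/2$ [19], so (24) follows. Letting $M\to\infty$ proves (16). ∎

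### B.2 The extremal argument

We prove Lemma 1 more generally for measurable functions $\psi_i\ge0$ with $\sum\psi_i=1$, in place of the $1_{Q_i}$. A counterexample is a separated configuration with
$$G_i:=\gamma(A_i)-\mathbb E\,\psi_i(Z-p_i)>0\qquad\text{for every }i.$$
Take the smallest $K$ for which one exists. Clearly $K\ge2$.

Let $\Theta$ be the sum of the singular values of the matrix with columns $p_i-p_K$, $i<K$. For $0<\kappa\le1$, maximize
$$J=\sum_i\log G_i+\kappa\Theta$$
over all counterexamples. By translation, we may take $p_K=0$.

**A maximizer exists.** Gaussian tail bounds give $\Theta\le C(1+\sum_i\sqrt{\log(1/G_i)})$. Near-maximizers therefore have bounded $p_i$, and have $G_i$ bounded below, uniformly in $\kappa$.

Their distances $\delta_{ij}$ are also uniformly bounded below. Otherwise, take a sequence along which some points coalesce. Merge the corresponding sets and functions, and contract the limiting points slightly. This gives a counterexample with fewer classes.

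Now take local Hausdorff limits of the $A_i$ and weak-* limits of the $\psi_i$. Separation is preserved and mass is upper semicontinuous. Hence a maximizer exists, and it has $\Theta\ge c_0>0$ with $c_0$ independent of $\kappa$.

**Its points are affinely independent.** If not, choose a unit vector $c$ in the kernel of the matrix, and a unit vector $e$ orthogonal to its columns. Replace $p_i$ by $p_i\pm\eta c_ie$ for $i<K$. This increases $\Theta$ by $\eta$. Dilating the sets by $1+O(\eta^2)$ restores separation and changes their masses by $O(\eta^2)$. The other first-order changes cancel between the two signs, so one sign increases $J$.

**The contradiction.** Apply Lemma 6 to the maximizer. Consider the separated configuration
$$\big(\lambda A_i(z),\ \lambda(p_i+\sqrt tz),\ \psi_i(\cdot/\lambda)\big)_i,$$
and write its excesses as $G_i(1+V_i(z))$. Averaging over $z=Z$ leaves the terms involving $\psi_i$ unchanged. Thus (16) gives $\mathbb EV_i(Z)\ge-o(t)$. Whenever all $V_i>-1$, maximality gives
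$$\sum_i\log(1+V_i)\le-\kappa\Theta t/2.\tag{25}$$

We can also replace just one pair $(A_i,p_i)$ by $(A_i(z),p_i+\sqrt tz)$. By (15), a dilation by $1+Ct(1+|z|)^3$ restores separation. The value of $\Theta$ changes by at most $\sqrt{Kt}\,|z|$. Maximality now gives
$$V_i(z)\le w(z):=2\kappa\sqrt{Kt}\,|z|+Ct(1+|z|)^3,$$
where we take $C\ge\Theta$. We claim that, for every $z$,
$$\sum_iV_i(z)\le-\kappa\Theta t/2+K^3w(z)^2.$$
This is clear if the sum is at most $-\kappa\Theta t/2$, which includes the case $|z|>\ell^2$. Otherwise $|V_i|\le Kw\le1/2$, and the claim follows from (25) and $V\le\log(1+V)+V^2$.

Take expectations, divide by $t$, and let $t\to0$. We obtain $\Theta\le8K^4k\kappa$. For small $\kappa$, this contradicts $\Theta\ge c_0$. ∎
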